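\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\bs}[1]{{\boldsymbol #1}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Optimal pooling and the price of constant coverage\\ for linear regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study what is lost by requiring a confidence interval for a coefficient of the normal linear model to have coverage exactly $1-\alpha$ at all parameter values, rather than at least $1-\alpha$. The weaker requirement allows the other estimated effects to be pooled into the error variance. For every full-rank design, including saturated ones, we find explicitly a valid interval that minimizes the prior expected width under the least favorable shift of the least-squares estimate. It pools by a water-filling rule, and it equals the usual $t$-interval if and only if the signal-to-noise ratio in every nuisance direction is at least $t^2/(n-p)$. Under this criterion no constant-coverage procedure improves on the $t$-interval. An adaptive version is valid in finite samples and asymptotically optimal. For the ordinary prior expected width, we show that constant coverage is strictly suboptimal in every design, and that with known variance it is optimal exactly when the regressor is orthogonal to the others. In large random designs with one residual degree of freedom, it triples the best attainable width of a 95\% interval.
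\end{abstract}

\section{Introduction}

In the linear model $\bl y\sim N_n(\bl X\bs\beta,\sigma^2\bl I)$, the standard confidence interval for a coefficient $\beta_j$ takes its scale from the $q=n-p$ residual degrees of freedom. When $q$ is small the interval is wide, and when $q=0$ it does not exist. Yet if the other coefficients are believed to be modest, their estimates also carry information about $\sigma^2$.

This information appears in the adaptive FAB (``frequentist, assisted by Bayes'') intervals of \citet{hoff_yu}. Their construction estimates $\sigma^2$ twice. One estimate is the residual mean square, and it sets the scale of the interval. The other comes from the $p-1$ remaining regression directions, under the prior $\bs\beta\sim N(\bl 0,\tau^2\bl I)$. The second estimate may be far more accurate than the first, but it is used only to divide the error rate between the two tails. The resulting interval has what those authors call \emph{constant coverage},
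\begin{equation}
\Pr(\beta_j\in C(\bl y)\mid\bs\beta,\sigma)=1-\alpha\quad\text{for all }(\bs\beta,\sigma),
\label{eqn:const}
\end{equation}
and their optimization problem is posed within this class. We call a procedure \emph{valid} if it satisfies the weaker condition
\begin{equation}
\Pr(\beta_j\in C(\bl y)\mid\bs\beta,\sigma)\geq 1-\alpha\quad\text{for all }(\bs\beta,\sigma).
\label{eqn:valid}
\end{equation}

In this article we ask whether the second source of information about $\sigma^2$ can supply degrees of freedom, and more generally what (\ref{eqn:const}) costs relative to (\ref{eqn:valid}). The next section reviews constant-coverage intervals and defines two width criteria. One is the prior expected width. The other is its maximum over shifts of $\hat\beta_j$, which removes the benefit of prior information about location and isolates the benefit of information about scale. In Section 3 we solve the second problem exactly, over all valid procedures and for every design. The solution is
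\[
\hat\beta_j\pm w\Big\{\sum_i(\omega/v_i-1)_+\,u_i^2\Big\}^{1/2}.
\]
Here $w\sigma$ is the standard deviation of $\hat\beta_j$, the $u_i$ are the components of $\bl y$ orthogonal to $\hat\beta_j$, the $v_i$ are their prior predictive variances, and $\omega$ solves a scalar equation. We obtain a sharp threshold for optimality of the $t$-interval, and an adaptive procedure that needs no residual degrees of freedom. We then show that constant coverage always has a positive price under the first criterion, and that for correlated regressors the price persists as $q\to\infty$. Section 4 gives numerical values and Section 5 is a discussion.

Pooling small effects into the error sum of squares is an old practice, studied as a preliminary-test problem by \citet{bancroft}. For orthogonal saturated designs, \citet{voss} and \citet{wang_voss_2001,wang_voss_2003} obtained valid intervals from scale estimates that increase with the absolute effect estimates, and we use their stochastic ordering argument. \citet{kabaila_tissera} shortened the $t$-interval by numerically optimizing a spline function of an $F$-statistic. These works construct procedures within particular families, whereas we give a lower bound over all valid procedures and attain it. The bound builds on the least favorable distributions of \citet{lehmann_stein}, who also showed that for $\alpha<1/2$ the one-sided $t$-test is not most powerful against a simple alternative. Least favorable distributions generally have to be approximated numerically \citep{emw}. \citet{leeb_kabaila} proved that the $t$-interval is admissible, so gains for a single coefficient must be paid for elsewhere in the parameter space. Finally, the $\ell$-test intervals of \citet{sengupta_janson} are convex hulls of constant-coverage regions, and so our lower bounds for constant coverage apply to them as well.

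\section{Review of constant-coverage intervals}

Throughout, $0<\alpha<1/2$, the matrix $\bl X$ has rank $p\geq2$, and $q=n-p\geq0$. We write $z_\pi$ and $t_{q,\pi}$ for normal and $t_q$ quantiles, abbreviate $t_{q,1-\alpha/2}$ to $t_q$, and let $Z_0,Z_1,\ldots$ be independent standard normal variables. Procedures may be set-valued and randomized, and the width $|C|$ is Lebesgue measure.

Write the least-squares estimate as $\hat\beta_j=\bl h^\top\bl y$, and let $w=\|\bl h\|$. Choose an $n\times(n-1)$ matrix $\bl G$ whose columns are an orthonormal basis of $\bl h^\perp$, such that $\bl G^\top\bl X\bl X^\top\bl G$ is diagonal with entries
\[
0=\lambda_1=\cdots=\lambda_q<\lambda_{q+1}\leq\cdots\leq\lambda_{n-1}.
\]
The positive $\lambda_i$ interlace the eigenvalues of $\bl X^\top\bl X$. The data are equivalent to the independent statistics
\begin{equation}
x=\hat\beta_j/w\sim N(\theta,\sigma^2),\qquad \bl u=\bl G^\top\bl y\sim N_{n-1}(\bs\eta,\sigma^2\bl I),
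\label{eqn:canon}
\end{equation}
where $\theta=\beta_j/w$. We have $\eta_1=\cdots=\eta_q=0$, while $(\theta,\eta_{q+1},\ldots,\eta_{n-1})$ ranges over all of $\mathbb R^p$.

For $q\geq1$ let $\hat\sigma^2=\sum_{i\leq q}u_i^2/q$. The intervals of \citet{hoff_yu} have the form
\begin{equation}
\big\{\beta:\ \hat\beta_j+w\hat\sigma\, t_{q,\alpha(1-s(\beta))}<\beta<\hat\beta_j+w\hat\sigma\, t_{q,1-\alpha s(\beta)}\big\}.
\label{eqn:fab}
\end{equation}
They have constant coverage for any spending function $s:\mathbb R\to[0,1]$ chosen using $u_{q+1},\ldots,u_{n-1}$. The choice $s\equiv1/2$ gives the $t$-interval. The FAB choice is an estimate of
\begin{equation}
s(\beta)=g^{-1}(2w\sigma\beta/\tau^2),\qquad g(s)=\Phi^{-1}(\alpha s)-\Phi^{-1}(\alpha(1-s)).
\label{eqn:spend}
\end{equation}
With $\sigma$ known and normal quantiles in (\ref{eqn:fab}), this gives the interval of \citet{pratt_1963}, in the form found by \citet{yu_hoff}. We call it the oracle FAB interval.

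We evaluate widths under the working model $\bs\beta\sim N(\bl 0,\tau^2\bl I)$, $\sigma=\sigma_0$, and $\E$ refers to this model unless otherwise indicated. Under it the $u_i$ are independent, with
\[
u_i\sim N(0,v_i),\qquad v_i=\sigma_0^2+\tau^2\lambda_i.
\]
Our two criteria are
\[
B(C)=\E|C(\bl y)|,\qquad M(C)=\sup_{c\in\mathbb R}\E|C(\bl y+c\bl h)|.
\]
The first is the criterion of \citet{hoff_yu}. In the second, the shift moves $\hat\beta_j$ and leaves $\bl u$ unchanged. If the $j$th column $\bl X_j$ is orthogonal to the others, then $M$ is the largest prior expected width as the prior mean of $\beta_j$ varies. Call a procedure \emph{equivariant} if it has the form $\hat\beta_j+A(\bl u)$ for a set $A(\bl u)$. For such procedures $M=B$.

The following bounds come from a classical argument of \citet{pratt_1961}.

\begin{prop}
\label{prp:pratt}
At every $(\bs\beta,\sigma)$, a valid procedure has expected width at least $2w\sigma\,\E(Z_0+z_{1-\alpha})_+$. A constant-coverage procedure has expected width at least $2w\sigma\,\E(Z_0+t_{q,1-\alpha}\chi_q/\sqrt q)_+$ if $q\geq1$, where $\chi_q^2=\sum_{i=1}^qZ_i^2$, and it has infinite expected width if $q=0$.
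\end{prop}

Thus a constant-coverage procedure pays for a $t_q$ quantile however well the other directions estimate $\sigma^2$. All proofs are in the appendix.

\section{Pooled intervals for regression parameters}

We first find the optimal valid interval under $M$ when the working model is given. We then estimate the working model from the data, and finally turn to the criterion $B$.

\subsection{Optimal pooling}

For any vector $\bl v$ of positive numbers, define the \emph{water level} $\omega$ and the weights $a_i=a_i(\bl v)$ by
\begin{equation}
a_i=(\omega/v_i-1)_+,\qquad \Pr\Big(Z_0^2\leq\sum_ia_iZ_i^2\Big)=1-\alpha.
\label{eqn:water}
\end{equation}
The probability increases continuously and strictly from 0 to 1 as $\omega$ increases from $\min_iv_i$, so the solution is unique. Define the \emph{pooled interval} $C_{\bl v}$ and the number $L(\bl v)$ by
\begin{equation}
C_{\bl v}=\hat\beta_j\pm w\Big(\sum_ia_iu_i^2\Big)^{1/2},\qquad
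L(\bl v)=2\,\E\Big(\sum_i(\omega-v_i)_+Z_i^2\Big)^{1/2}.
\label{eqn:pooled}
\end{equation}
Since $a_iv_i=(\omega-v_i)_+$, we have $M(C_{\bl v})=B(C_{\bl v})=wL(\bl v)$. The weights depend on the working model only through $\tau^2/\sigma_0^2$. The term ``water level'' is borrowed from the similar allocation rule in information theory \citep{cover_thomas}.

\begin{thm}
\label{thm:main}
For every design, every $\tau\geq0$ and every $\sigma_0>0$, the following hold.
\begin{enumerate}
\item The interval $C_{\bl v}$ is valid. Its coverage equals $1-\alpha$ if and only if $\eta_i=0$ for all $i$ with $v_i<\omega$.
\item Every valid procedure $C$ satisfies $M(C)\geq wL(\bl v)$. Up to null sets, $C_{\bl v}$ is the only valid equivariant procedure that attains this bound.
\item If $q\geq1$, the $t$-interval minimizes $M$ among constant-coverage procedures.
\end{enumerate}
\end{thm}

To see where the weights come from, suppose that the true error variance is $\omega$ rather than $\sigma_0^2$. In a direction with $v_i\geq\omega$, drawing $\eta_i$ from $N(0,v_i-\omega)$ reproduces the working distribution of $u_i$ exactly, so $u_i$ gives no warning of the larger variance. In a direction with $v_i<\omega$ no choice of $\eta_i$ can do this, and $a_i$ is the weight that the likelihood ratio gives to $u_i^2$. Equation (\ref{eqn:water}) selects the level at which the resulting acceptance region is a cone, so that calibration at one value of $\sigma$ gives validity at all of them.

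\begin{cor}
\label{cor:threshold}
Let $q\geq1$. The $t$-interval minimizes $M$ among all valid procedures, and so constant coverage costs nothing under $M$, if and only if
\begin{equation}
\tau^2\lambda_{q+1}/\sigma_0^2\ \geq\ t_q^2/q.
\label{eqn:threshold}
\end{equation}
\end{cor}

The number of coefficients does not appear in (\ref{eqn:threshold}). Above the threshold, even arbitrarily many regression directions are of no use, although under the working model they may estimate $\sigma^2$ consistently. For large $p$, the gain below the threshold depends on the design only through the lower edge of its spectrum.

\begin{cor}
\label{cor:limit}
Fix $q$, $\tau$ and $\sigma_0$. Let $p\to\infty$ with $\lambda_{q+i}\to\lambda_*<\infty$ for each fixed $i\geq1$. Put $\gamma=\min\{\tau^2\lambda_*/\sigma_0^2,\ t_q^2/q\}$, where $t_q^2/q=\infty$ and $\chi_q^2=0$ if $q=0$. Then
\[
L(\bl v)\to2\sigma_0\,\E\{\gamma\chi_q^2+(1+\gamma)\kappa\}^{1/2},
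\]
where $\kappa\geq0$ solves $\Pr(Z_0^2\leq\gamma\chi_q^2+\kappa)=1-\alpha$.
\end{cor}

At $\gamma=t_q^2/q$ the limit corresponds to the $t$-interval. At $\gamma=0$ it is the known-variance value $2\sigma_0z_{1-\alpha/2}$.

The proof of Theorem \ref{thm:main} uses only the distribution of $\bl u$ under the working model. It therefore applies to any prior $N(\bs\mu,\bs\Sigma)$, after subtracting $\bl X\bs\mu$ from $\bl y$ and replacing $\tau^2\bl X\bl X^\top$ by $\bl X\bs\Sigma\bl X^\top$.

\subsection{Adaptive pooling}

The largest weights go to the directions with the smallest eigenvalues, which leaves the other directions available for estimating the weights. As in \citet{hoff_yu}, independence of the two parts will preserve coverage.

Let $k=q+\lfloor\sqrt p\rfloor$. Regress $u_i^2$ on $\lambda_i$ over $i>k$ by least squares, and let $\tilde\sigma^2$ and $\tilde\tau^2$ be the intercept and slope, each truncated below at $1/p$. If this regression is singular, set both to 1. Put $\tilde v_i=\tilde\sigma^2+\tilde\tau^2\lambda_i$ for $i\leq k$, and let $\tilde a_i=a_i(\tilde v_1,\ldots,\tilde v_k)$. The adaptive pooled interval is
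\[
\tilde C=\hat\beta_j\pm wS,\qquad S^2=\sum_{i\leq k}\tilde a_iu_i^2.
\]

Pooling can be combined with a spending function. Let $\tilde t_\pi$ be the $\pi$-quantile of $Z_0/(\sum_{i\leq k}\tilde a_iZ_i^2)^{1/2}$ with the weights held fixed, so that $\tilde t_{1-\alpha/2}=1$. Let $\tilde s$ be (\ref{eqn:spend}) evaluated at $(\tilde\sigma,\tilde\tau)$. The pooled FAB interval is
\[
\tilde C_{\rm FAB}=\big\{\beta:\ \hat\beta_j+wS\,\tilde t_{\alpha(1-\tilde s(\beta))}<\beta<\hat\beta_j+wS\,\tilde t_{1-\alpha\tilde s(\beta)}\big\}.
\]
We study these procedures along sequences of designs, using the following conditions.
\begin{enumerate}
\item[A1.] $p\to\infty$, with $\tau>0$ and $\sigma_0>0$ fixed.
\item[A2.] The eigenvalues of $\bl X^\top\bl X$ are at most $\bar\lambda<\infty$, and their empirical distribution has a nondegenerate weak limit.
\item[A3.] $\lambda_i\to0$ for each fixed $i$, and $w\to w_0\in(0,\infty]$.
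\end{enumerate}
After division of $\bl y$ and $\bl X$ by $\sqrt n$, conditions A1 and A2 describe the setting of \citet{hoff_yu} without their assumption that $p/n\to c\in(0,1)$. The first part of A3 holds if $q\to\infty$. It also holds for any $q\geq0$ if zero is in the support of the limit in A2.

\begin{thm}
\label{thm:adapt}
\leavevmode
\begin{enumerate}
\item For every design, $\tilde C$ and $\tilde C_{\rm FAB}$ are valid intervals.
\item Under A1 and A2, $M(\tilde C)/w-L(\bl v)\to0$.
\item Under A1, A2 and A3, $B(\tilde C_{\rm FAB})/w$ converges to the prior expected width of the oracle FAB interval for $x\sim N(\theta,\sigma_0^2)$ and $\theta\sim N(0,\tau^2/w_0^2)$.
\end{enumerate}
\end{thm}

If $w_0=\infty$, the oracle in item 3 has spending function $s(\theta)=1\{\theta>0\}$. Item 2 says that the finite-sample bound of Theorem \ref{thm:main} is asymptotically attained without knowing $(\tau,\sigma_0)$, however $q$ behaves. Item 3 extends the conclusion of Theorem 3 of \citet{hoff_yu} to designs with few or no residual degrees of freedom, provided that their spectrum reaches zero.

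\subsection{Prior expected width}

Let $B^=$ and $B^\geq$ be the infima of $B$ over constant-coverage procedures and over valid procedures. Under $B$ there is no threshold above which the two agree.

\begin{thm}
\label{thm:never}
Let $\tau>0$.
\begin{enumerate}
\item For every design, $B^\geq<B^=$.
\item Suppose that the variance is known, so that (\ref{eqn:const}) and (\ref{eqn:valid}) are imposed only at $\sigma=\sigma_0$. Then the two infima are equal if and only if $\bl X_j$ is orthogonal to the other columns of $\bl X$.
\end{enumerate}
\end{thm}

The best constant-coverage procedure inverts conditional tests. With known variance it is Pratt's interval for the conditional prior of $\beta_j$ given $\bl u$, a use of indirect information in the manner of \citet{hoff_2022}. If it were also the best valid procedure, its critical values would come from a mixture of normal densities, and so would extend analytically to a large complex domain. The proof shows that they do not.

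Item 2 shows that collinearity gives constant coverage a second cost, unrelated to degrees of freedom. Both costs survive in large designs.

\begin{thm}
\label{thm:price}
Assume A1 and A2.
\begin{enumerate}
\item If $q\geq1$ is fixed and A3 holds with $w_0=\infty$, then $B(\tilde C_{\rm FAB})/B^\geq\to1$ and
\[
\frac{B^=}{B^\geq}\to\frac{\E(Z_0+t_{q,1-\alpha}\chi_q/\sqrt q)_+}{\E(Z_0+z_{1-\alpha})_+}.
\]
For $q=0$ the first limit still holds, and $B^==\infty$.
\item If $q\to\infty$, $w$ is bounded, and the variance inflation factor satisfies $\liminf w^2\|\bl X_j\|^2>1$, then $\liminf B^=/B^\geq>1$.
\end{enumerate}
\end{thm}

\section{Numerical examples}

In this section we evaluate the formulas of Section 3 at $\alpha=0.05$ for two kinds of design. No simulation is involved.

\subsection{Orthogonal designs}

Let $\bl X^\top\bl X=\lambda\bl I$, $\sigma_0=1$ and $\gamma=\tau^2\lambda$. For $q=1,2,3,5,10$, the threshold $t_q^2/q$ is $161.4$, $9.26$, $3.38$, $1.32$ and $0.50$. Take $q=2$, $p=3$ and $0<\gamma<t_2^2/2$. The sums in (\ref{eqn:water}) and (\ref{eqn:pooled}) are then sums of two exponential variables, and with $v=1+\gamma$,
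\[
\frac{v(1-1/\omega)^{3/2}-(1-v/\omega)^{3/2}}{\gamma}=1-\alpha,\qquad
L=\sqrt{2\pi}\,\frac{(\omega-1)^{3/2}-(\omega-v)^{3/2}}{\gamma}.
\]
At $\gamma=1$ we get $\omega=4.16$, and the optimal interval is
\[
\hat\beta_j\pm w\{3.16(u_1^2+u_2^2)+1.08(u_3^2+u_4^2)\}^{1/2}.
\]
The table gives the optimal width as a fraction of that of the $t$-interval for $q=2$. The second row uses Corollary \ref{cor:limit}.
\begin{center}
\begin{tabular}{l|cccc}
 & $\gamma=0$ & $\gamma=1$ & $\gamma=3$ & $\gamma\geq9.26$\\ \hline
$p=3$ & 0.68 & 0.80 & 0.91 & 1\\
$p\to\infty$ & 0.51 & 0.69 & 0.86 & 1
\end{tabular}
\end{center}
Orthogonal designs do not satisfy A2, so here we treat $\gamma$ as specified in advance. A poor choice increases the width but leaves the interval valid.

\subsection{Nearly square random designs}

Let $\bl X$ have independent $N(0,1/n)$ entries, with $q$ fixed. Almost surely, the largest eigenvalue of $\bl X^\top\bl X$ tends to 4 and the spectral distribution tends to the Marchenko--Pastur law on $[0,4]$ \citep{bai_silverstein}. Also $n/w^2\sim\chi^2_{q+1}$, so $w\to\infty$ almost surely. Hence A2 and A3 hold, and Corollary \ref{cor:limit} applies with $\gamma=0$. The limiting ratios of the best constant-coverage width to the best valid width are as follows.
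\begin{center}
\begin{tabular}{l|cccc}
 & $q=0$ & $q=1$ & $q=2$ & $q=3$\\ \hline
criterion $M$ & $\infty$ & 5.17 & 1.95 & 1.50\\
criterion $B$ & $\infty$ & 3.04 & 1.57 & 1.32
\end{tabular}
\end{center}
The valid optima are asymptotically attained by $\tilde C$ and $\tilde C_{\rm FAB}$ respectively. Standard errors in these designs are large compared with $\tau$. Pooling removes the penalty for estimating $\sigma$, while the large factor $w$ remains.

\section{Discussion}

We have shown that the regression directions used to estimate a prior can also supply degrees of freedom, provided that coverage is allowed to exceed its nominal level. Under $M$ the problem has an exact solution. The residuals and all directions with predictive variance below the water level are pooled, and the rest are discarded. The pooled interval overcovers when a pooled direction has a nonzero mean, which is why (\ref{eqn:const}) excludes it. Its expected width grows without bound with those means, much as the width of a FAB interval grows with $|\beta_j|$. Its advantage over the $t$-interval can be substantial only when $q$ is small.

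Our results for $B$ are less complete. We have determined when constant coverage has a price and found that price in one asymptotic regime, but we have no closed form for $B^\geq$ in general. The proof of Theorem \ref{thm:never} does not show that the improved regions are intervals, and it gives no numerical bound on the gain. The gain due to collinearity may be small: in a related problem, \citet{kabaila_giri} optimized under an inequality constraint and found coverage that was constant to numerical accuracy.

\appendix

\section*{Proofs}

We work on the scale of $\theta$ in (\ref{eqn:canon}). A procedure is a measurable function $\varphi(b;x,\bl u)\in[0,1]$, the probability that $wb$ is included in $C$. Its width, averaged over any randomization, is $w\int\varphi(b;x,\bl u)\,db$. Under the hypothesis $\theta=b$, the pair $(e,\bl u)$ with $e=x-b$ has density
\[
p_{\bs\eta,\sigma}(e,\bl u)=\phi_{\sigma^2}(e)\prod_i\phi_{\sigma^2}(u_i-\eta_i),
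\]
where $\phi_v$ is the $N(0,v)$ density. Validity means that each $1-\varphi(b;\cdot)$ is a level-$\alpha$ test of this family. Constant coverage means that each is similar, with rejection probability $\alpha$ throughout the family.

Put $\bl d=(u_{q+1},\ldots,u_{n-1})$ and $R=e^2+\sum_{i\leq q}u_i^2$. The null family is a full-rank exponential family, and $(R,\bl d)$ is complete and sufficient. A test is therefore similar if and only if its conditional size given $(R,\bl d)$ is $\alpha$ almost everywhere \citep[Chapter 4]{lehmann_romano}. Conditionally, $(e,u_1,\ldots,u_q)$ is uniform on the sphere of radius $\sqrt R$.

\subsection*{Proof of Proposition \ref{prp:pratt}}

By Fubini's theorem the expected width is $w\int\Pr(wb\in C)\,db$. Take $b>\theta$. The Neyman--Pearson lemma, applied to $(b,\bs\eta,\sigma)$ against $(\theta,\bs\eta,\sigma)$, shows that a valid procedure has $\Pr(wb\in C)\geq\Pr(b<x+\sigma z_{1-\alpha})$. The integral of this bound over $b>\theta$ is $\sigma\E(Z_0+z_{1-\alpha})_+$, and the values $b<\theta$ contribute the same amount.

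Given $(R,\bl d)$, the density of the alternative on the sphere is proportional to $\exp\{(\theta-b)e/\sigma^2\}$. For $q\geq1$ the most powerful similar test is thus the one-sided $t$-test, and the same calculation applies with $\hat\sigma t_{q,1-\alpha}$ in place of $\sigma z_{1-\alpha}$. For $q=0$ the sphere has two points, so a similar test function is at most $2\alpha$ almost everywhere. Then $\Pr(wb\in C)\geq1-2\alpha$ for all $b$, and the integral diverges. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

The variables $u_i^2/\sigma^2$ are independent of each other and of $x$. Each is stochastically at least as large as $Z_i^2$, strictly so if $\eta_i\neq0$. Item 1 follows from (\ref{eqn:water}).

For the lower bounds we first reduce to equivariant procedures by averaging, as in the Hunt--Stein theorem. Let $f(\bl u)=\prod_i\phi_{v_i}(u_i)$.

\begin{lem}
\label{lem:average}
If $C$ is valid, there is a measurable function $\bar\varphi(e,\bl u)\in[0,1]$ such that
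\[
\int\bar\varphi\,p_{\bs\eta,\sigma}\geq1-\alpha\ \text{ for all }(\bs\eta,\sigma),\qquad
\iint\bar\varphi(e,\bl u)f(\bl u)\,de\,d\bl u\leq M(C)/w.
\]
If $C$ has constant coverage, the first relation can be taken to hold with equality.
\end{lem}

\begin{proof}
Put $\varphi_N(e,\bl u)=(2N)^{-1}\int_{-N}^N\varphi(b;b+e,\bl u)\,db$. Then $\int\varphi_Np_{\bs\eta,\sigma}$ is an average of coverage probabilities of $C$. Let $\bar\varphi$ be a weak$^*$ limit in $L^\infty$ along a sequence $N\to\infty$. The coverage statements pass to this limit.

Let $\ell(x,\bl u)=\int\varphi(b;x,\bl u)\,db$. Whenever $|x|\leq K$,
\[
\int_{-K}^K\varphi_N(e,\bl u)\,de\leq\frac1{2N}\int_{|x'|\leq N+K}\ell(x',\bl u)\,dx'
\leq\frac1{2N}\int_{|c|\leq N+2K}\ell(x+c,\bl u)\,dc.
\]
Taking expectations under the working model gives
\[
\E\Big[1\{|x|\leq K\}\int_{-K}^K\varphi_N(e,\bl u)\,de\Big]\leq(1+2K/N)\,M(C)/w.
\]
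The left side is the integral of $\varphi_N$ against a fixed integrable function. Let $N\to\infty$, and then let $K\to\infty$ using monotone convergence.
\end{proof}

To prove item 2, define
\[
\bar p(e,\bl u)=\phi_\omega(e)\prod_i\phi_{\max(\omega,v_i)}(u_i).
\]
This is the mixture of the densities $p_{\bs\eta,\sigma}$ with $\sigma^2=\omega$ and independent $\eta_i\sim N(0,(v_i-\omega)_+)$. The mixture respects the constraint $\eta_i=0$ for $i\leq q$, because for those indices $v_i=\min_lv_l<\omega$. Hence $\int\bar\varphi\,\bar p\geq1-\alpha$.

Let $\varphi^*=1\{e^2\leq\sum_ia_iu_i^2\}$. Under $\bar p$, the variable $e$ and every $u_i$ with $a_i>0$ have variance $\omega$, so $\int\varphi^*\bar p=1-\alpha$. For a constant $c_0>0$,
\[
\bar p(e,\bl u)=c_0f(\bl u)\exp\Big\{\frac{\sum_ia_iu_i^2-e^2}{2\omega}\Big\}.
\]
Thus $(\bar\varphi-\varphi^*)(c_0f-\bar p)\geq0$ everywhere, and
\begin{equation}
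c_0\iint(\bar\varphi-\varphi^*)f\ \geq\ \int(\bar\varphi-\varphi^*)\bar p\ \geq\ 0.
\label{eqn:np}
\end{equation}
Since $\iint\varphi^*f=L(\bl v)$, this proves the bound. If $C$ is equivariant, then $\bar\varphi$ is its own inclusion function. Equality then forces $\bar\varphi=\varphi^*$ almost everywhere, because $c_0f\neq\bar p$ almost everywhere.

For item 3, put $\omega'=\sigma_0^2(1+t_q^2/q)$. With $\sigma^2=\omega'$ held fixed, $\bl d$ is complete for its mean. So the integral of $\bar\varphi$ against $\phi_{\omega'}(e)\prod_{i\leq q}\phi_{\omega'}(u_i)$ equals $1-\alpha$ for almost every $\bl d$. Consequently $\int\bar\varphi\,\bar p'=1-\alpha$, where
\[
\bar p'=\phi_{\omega'}(e)\prod_{i\leq q}\phi_{\omega'}(u_i)\prod_{i>q}\phi_{v_i}(u_i)
\ \propto\ f(\bl u)\exp\Big\{\frac{t_q^2\hat\sigma^2-e^2}{2\omega'}\Big\}.
\]
Now apply (\ref{eqn:np}) with $\bar p'$ in place of $\bar p$ and $\varphi^*=1\{|e|\leq t_q\hat\sigma\}$. \qed

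\subsection*{Proofs of Corollaries \ref{cor:threshold} and \ref{cor:limit}}

Condition (\ref{eqn:threshold}) says that $\omega'\leq v_{q+1}$. In that case $\omega'$ solves (\ref{eqn:water}), and $C_{\bl v}$ is the $t$-interval. Otherwise $v_{q+1}<\omega<\omega'$, so $a_{q+1}>0$. The $t$-interval is then strictly suboptimal, by the uniqueness statement in Theorem \ref{thm:main}. This proves Corollary \ref{cor:threshold}.

We next record some properties of the weights. Let $\Psi(y)=\Pr(Z_0^2>y)$, which is continuous, convex and strictly decreasing on $[0,\infty)$.

\begin{lem}
\label{lem:weights}
Let $0<v_1\leq\cdots\leq v_m$.
\begin{enumerate}
\item $\sum_ia_i\leq t_1^2$, and so $a_i\leq t_1^2/i$.
\item $L(\bl v)$ is the minimum of $2\E(\sum_ia_i'v_iZ_i^2)^{1/2}$ over $\bl a'\geq\bl 0$ with $\E\Psi(\sum_ia_i'Z_i^2)\leq\alpha$. In particular, $L$ is nondecreasing in each $v_i$, $L(c\bl v)=\sqrt cL(\bl v)$, and $L(\bl v)\leq2t_1\sqrt{v_1}$.
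\item There are numbers $\epsilon_k\to0$, depending only on $\alpha$, such that $L(v_1,\ldots,v_k)\leq L(\bl v)+\epsilon_k\sqrt{v_k}$ for $k\leq m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bar a=\sum_ia_i$. Convexity gives $\alpha=\E\Psi(\sum_ia_iZ_i^2)\leq\E\Psi(\bar aZ_1^2)$, so $\bar a\leq t_1^2$. The weights are nonincreasing, which completes item 1. For item 2, the function $1\{e^2\leq\sum_ia_i'u_i^2\}$ has integral at least $1-\alpha$ against $\bar p$, since each $u_i$ has variance at least $\omega$ under $\bar p$. So (\ref{eqn:np}) applies to it.

For item 3, put $T=\sum_{i>k}a_i$, and $a_i'=a_i+T/k$ for $i\leq k$. Let $W=\sum_{i\leq m}a_iZ_i^2$ and $W'=\sum_{i\leq k}a_i'Z_i^2$. Their difference has mean zero and variance at most $2Ta_k+2T^2/k\leq4t_1^4/k$.

Fix $\epsilon>0$. We claim that $\E\Psi((1+\epsilon)W')\leq\alpha$ for all large $k$, uniformly in $m$ and $\bl v$. If not, take counterexamples with $k\to\infty$. Since $\E W\leq t_1^2$, along a subsequence $W$ and $W'$ converge in distribution to a common limit $W_\infty$. We have $\E\Psi(W_\infty)=\alpha<1$, so $\Pr(W_\infty>0)>0$. Hence $\E\Psi((1+\epsilon)W_\infty)<\alpha$, a contradiction.

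The ordering of the $v_i$ gives $\sum_{i\leq k}a_i'v_iZ_i^2\leq\sum_{i\leq m}a_iv_iZ_i^2+v_k|W-W'|$. By item 2, for large $k$,
\[
L(v_1,\ldots,v_k)\leq\sqrt{1+\epsilon}\,\big\{L(\bl v)+2\sqrt{v_k}\,(4t_1^4/k)^{1/4}\big\}.
\]
Item 3 follows because $L(\bl v)\leq2t_1\sqrt{v_k}$ and $\epsilon$ is arbitrary.
\end{proof}

For Corollary \ref{cor:limit}, rescale so that $\sigma_0=1$, and take $\omega'=\infty$ if $q=0$. We have $\min(v_{q+1},\omega')\leq\omega\leq\omega'$. Lemma \ref{lem:weights} also gives $\omega\leq v_{q+i}(1+t_1^2/i)$ for each $i$. Hence $\omega\to1+\gamma$, so that $a_i\to\gamma$ for $i\leq q$ and $a_{q+1}\to0$.

The sum $T=\sum_{i>q}a_i$ is bounded, and $\sum_{i>q}a_iZ_i^2-T\to0$ in $L^2$. By (\ref{eqn:water}), every limit point of $T$ solves the equation defining $\kappa$, so $T\to\kappa$. If $i>q$ and $a_i>0$, then $1\leq\omega/v_i\leq1+a_{q+1}$. It follows that $\sum_ia_iv_iZ_i^2\to\gamma\chi_q^2+(1+\gamma)\kappa$ in $L^2$, which gives the result. \qed

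\subsection*{Proof of Theorem \ref{thm:adapt}}

\emph{Item 1.} Condition on $(u_i)_{i>k}$. This fixes the weights and the spending function and leaves the distribution of $(x,u_1,\ldots,u_k)$ unchanged. For a spending value $s$, coverage is the event
\[
S\,\tilde t_{\alpha(1-s)}<\theta-x<S\,\tilde t_{1-\alpha s},
\]
which has probability $1-\alpha$ when $\eta_1=\cdots=\eta_k=0$. Since $\alpha<1/2$, the first quantile is negative and the second is positive. The event therefore grows with $S$, and stochastic ordering gives validity of both procedures. Because $\tilde s$ is increasing, both quantiles are nonincreasing in $\beta$. Each inequality defining $\tilde C_{\rm FAB}$ thus describes a half-line, and their intersection is an interval.

\emph{Item 2.} Let $\bar v=\sigma_0^2+\tau^2\bar\lambda$. Under the working model the $u_i^2$ are independent, with means $\sigma_0^2+\tau^2\lambda_i$ and variances at most $2\bar v^2$. By A2 and interlacing, the empirical variance of $(\lambda_i)_{i>k}$ has a positive limit. The untruncated least-squares estimates are therefore unbiased with variances $O(1/p)$. It follows that
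\[
\rho=\max_{i\leq k}\max(v_i/\tilde v_i,\ \tilde v_i/v_i)\to1\quad\text{in probability}.
\]
By Lemma \ref{lem:weights},
\[
\E(2S\mid\tilde{\bl v})\leq\sqrt\rho\,L(\tilde{\bl v})\leq\rho\,L(v_1,\ldots,v_k)\leq\rho\,\{L(\bl v)+\epsilon_k\sqrt{\bar v}\}.
\]
The left side is also at most $2t_1\sqrt{\bar v}$. Hence $M(\tilde C)/w=\E(2S)\leq L(\bl v)+o(1)$. Theorem \ref{thm:main} gives the reverse inequality.

\emph{Item 3.} Limits of random quantities below are in probability. For each fixed $i$, A3 gives $\tilde v_i\to\sigma_0^2$, and
\[
1+\tilde a_1\leq(1+\tilde a_i)\tilde v_i/\tilde v_1\leq(1+t_1^2/i)\,\tilde v_i/\tilde v_1.
\]
So the largest weight $\tilde a_1$ tends to zero, and so does the conditional variance of $\sum_i\tilde a_iZ_i^2$. By (\ref{eqn:water}), $\sum_i\tilde a_i\to z_{1-\alpha/2}^2$. If $\tilde a_i>0$, then $\tilde v_1\leq\tilde v_i\leq(1+\tilde a_1)\tilde v_1$, so $v_i\to\sigma_0^2$ uniformly over such $i$. Therefore
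\[
S\to\sigma_0z_{1-\alpha/2},\qquad S\,\tilde t_\pi\to\sigma_0z_\pi\quad(0<\pi<1).
\]
By monotonicity, the second limit also holds for random levels tending to $\pi\in[0,1]$, with infinite limits at the endpoints.

For $b\neq0$, the value $\tilde s(wb)$ converges to the oracle spending function at $b$. Also $x\sim N(0,\sigma_0^2+\tau^2/w^2)$. By Slutsky's theorem, $\Pr(wb\in\tilde C_{\rm FAB})$ converges to the corresponding probability for the oracle.

Finally, $\tilde s(wb)-1/2$ has the sign of $b$, so $wb\in\tilde C_{\rm FAB}$ implies $|b|\leq|x|+S$. The second moment of $|x|+S$ is bounded, and so the inclusion probabilities are at most a constant multiple of $1/(1+b^2)$. Dominated convergence in $b$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:never}}

We need the existence of least favorable distributions \citep{lehmann_1952} in the following form.

\begin{lem}
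\label{lem:lf}
Let $\{p_\xi\}$ be Lebesgue densities indexed by a locally compact separable metric space. Suppose that, for all $y$ outside a null set, $\xi\mapsto p_\xi(y)$ is continuous and vanishes at infinity. Let $\psi$ be a most powerful level-$\alpha$ test of $\{p_\xi\}$ against a density $f$. Then there is a finite measure $\Lambda$ such that, with $\bar p=\int p_\xi\,d\Lambda$, we have $\psi=1$ almost everywhere on $\{f>\bar p\}$ and $\psi=0$ almost everywhere on $\{f<\bar p\}$.
\end{lem}

\begin{proof}
Take a dense sequence $\xi_1,\xi_2,\ldots$, and let $\pi_k$ be the largest power subject to the first $k$ size constraints. Weak$^*$ compactness and Scheff\'e's lemma give $\pi_k\downarrow\int\psi f$. The zero test satisfies the constraints strictly, so Lagrange duality gives measures $\Lambda_k$ on $\{\xi_1,\ldots,\xi_k\}$ with
\[
\pi_k=\alpha\|\Lambda_k\|+\int(f-\bar p_k)_+,\qquad \bar p_k=\int p_\xi\,d\Lambda_k.
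\]
Their masses are at most $1/\alpha$. Along a subsequence they converge vaguely to some $\Lambda$, and then $\bar p_k\to\bar p$ almost everywhere. Since $\int\psi\bar p_k\leq\alpha\|\Lambda_k\|$,
\[
\int\{(f-\bar p_k)_+-\psi(f-\bar p_k)\}\leq\pi_k-\int\psi f\to0.
\]
The integrand is nonnegative, so Fatou's lemma gives $(f-\bar p)_+=\psi(f-\bar p)$ almost everywhere.
\end{proof}

Rescale so that $\sigma_0=1$. Under the working model $x\mid\bl u\sim N(\bl m^\top\bl d,v_0)$, where $v_0=1+\Var(\theta\mid\bl u)>1$ and $\bl m$ has entries
\begin{equation}
m_i=\tau^2(\bl G^\top\bl X_j)_i/(wv_i),\qquad i>q.
\label{eqn:m}
\end{equation}
The last $p-1$ columns of $\bl G$ span the same space as the columns of $\bl X$ other than $\bl X_j$. Thus $\bl m=\bl 0$ exactly when $\bl X_j$ is orthogonal to those columns.

Put $A=1-1/v_0>0$ and $\delta=(\bl m^\top\bl d-b)/(v_0-1)$. Completing the square shows that the working density of $(e,\bl u)$ is
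\begin{equation}
f_b(e,\bl u)=D(\bl d)\exp\{A(e+\delta)^2/2-R/2\},
\label{eqn:fb}
\end{equation}
where $\log D$ is a quadratic polynomial. The quantity $B(C)/w$ is the integral over $b$ of the type II error against $f_b$. By the conditional Neyman--Pearson lemma, the most powerful similar test $\psi_b$ rejects when $|e+\delta|$ exceeds its conditional $1-\alpha$ quantile. When $q\geq1$ or the variance is known, these tests form a measurable procedure that attains the constant-coverage infimum, which is finite.

To prove a strict inequality, it suffices to find one $b_0$ at which some level-$\alpha$ test $\psi(e,\bl u)$ is more powerful than $\psi_{b_0}$. Indeed, $f_b$ is continuous in $b$ in $L^1$, and the null family does not depend on $b$. So $\psi$ remains more powerful than $\psi_b$ on a neighborhood of $b_0$, and using it there strictly reduces $B$.

\emph{Item 1.} If $q=0$, then $B^\geq\leq wL(\bl v)<\infty=B^=$. Let $q\geq1$, and fix $b\neq0$, so that $\delta\neq0$ for almost every $\bl d$. The critical value $c(R,\delta)$ of $\psi_b$ is the $1-\alpha$ quantile of $|\sqrt R\,U+\delta|$, where $U$ is one coordinate of a uniform point on the unit sphere in $\mathbb R^{q+1}$. Writing $U_\pi$ for the quantiles of $U$, we have
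\begin{equation}
c(R,\delta)=|\delta|+U_{1-\alpha}\sqrt R\ \text{ for }R<\delta^2,\qquad
c(R,\delta)/\sqrt R\to U_{1-\alpha/2}\ \text{ as }R\to\infty.
\label{eqn:two}
\end{equation}

Suppose that $\psi_b$ is most powerful at level $\alpha$. On $\{R>0\}$, the null densities vanish at infinity as functions on $\mathbb R^{p-1}\times(0,\infty)$, so Lemma \ref{lem:lf} applies. The mixture $\bar p$ depends only on $(R,\bl d)$. For fixed $\bl d$ it is a Laplace transform in $R$, and hence analytic on $R>0$.

On each sphere, $|e+\delta|$ has positive probability arbitrarily close to $c(R,\delta)$ on both sides. The lemma and (\ref{eqn:fb}) therefore give
\[
\bar p(R,\bl d)=D(\bl d)\exp\{Ac(R,\delta)^2/2-R/2\}
\]
for almost every $(R,\bl d)$. Fix $\bl d$ with $\delta\neq0$ for which this holds for almost every $R$. By analyticity, the first formula in (\ref{eqn:two}) extends to almost every $R>0$. This contradicts the second formula, since $U_{1-\alpha}<U_{1-\alpha/2}$.

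\emph{Item 2.} With known variance the complete sufficient statistic is $\bl d$. The critical value $c(\delta)>0$ now solves
\begin{equation}
\Phi(c-\delta)-\Phi(-c-\delta)=1-\alpha.
\label{eqn:cv}
\end{equation}
If $\bl m=\bl 0$, then $\delta$ does not depend on $\bl d$. In that case $\psi_b$ is the Neyman--Pearson test of the null mixture $\phi_1(e)f(\bl u)$ against $f_b$. It is therefore most powerful at level $\alpha$, and the two infima agree.

Let $\bl m\neq\bl 0$, and suppose that $\psi_b$ is most powerful. As in item 1, Lemma \ref{lem:lf} gives a finite measure $\Lambda$ with
\[
D(\bl d)\exp\{Ac(\delta)^2/2\}=\int\exp(-\|\bl d-\bs\xi\|^2/2)\,d\Lambda(\bs\xi).
\]
By continuity this holds for all $\bl d$. Restrict it to a line parallel to $\bl m$, parametrized by $\delta$. The right side extends to an entire function of $\delta$ of order at most two, and so does $1/D$. Hence $\exp\{Ac(\delta)^2/2\}$ extends to an entire function $F$ of order at most two.

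We claim that $F$ has no zeros. The left side of (\ref{eqn:cv}) is entire in $(c,\delta)$ and odd in $c$, so its square is $J(c^2,\delta)$ for an entire function $J$ of two variables. Near $\delta=0$,
\[
J\big(2A^{-1}\log F(\delta),\delta\big)=(1-\alpha)^2.
\]
This identity persists under continuation of $\log F$ along any path that avoids the zeros of $F$. Suppose $F$ has a zero of multiplicity $l$. Continue along a loop based at 0 that winds $N$ times around this zero and around no other. We obtain
\[
J(s_N,0)=(1-\alpha)^2,\qquad s_N=c(0)^2+4\pi\mathrm i\,lN/A,\qquad N=1,2,\ldots.
\]
But $J(s,0)=\operatorname{erf}(\sqrt{s/2})^2$, and $\operatorname{erf}(\zeta)\to1$ as $|\zeta|\to\infty$ in the sector $|\arg\zeta|\leq\pi/4$. Since $s_N$ has positive real part, $J(s_N,0)\to1$. This contradiction proves the claim.

By Hadamard's factorization theorem, $c(\delta)^2$ is now a polynomial of degree at most two. It is even, so it equals $c(0)^2+c_2\delta^2$. However, (\ref{eqn:cv}) shows that $c(\delta)-\delta\to z_{1-\alpha}>0$ as $\delta\to\infty$. A finite limit forces $c_2=1$, and then the limit is zero. So $\psi_b$ is not most powerful. \qed

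\subsection*{Proof of Theorem \ref{thm:price}}

Rescale so that $\sigma_0=1$.

\emph{Item 1.} The oracle with spending function $1\{\theta>0\}$ has width $(x+z_{1-\alpha})_++(-x+z_{1-\alpha})_+$. Theorem \ref{thm:adapt} therefore gives $B(\tilde C_{\rm FAB})/w\to2\E(Z_0+z_{1-\alpha})_+$, which is the first bound of Proposition \ref{prp:pratt}. For $q\geq1$, the same spending function in (\ref{eqn:fab}) gives a constant-coverage interval of width
\[
w\{(x+t_{q,1-\alpha}\hat\sigma)_++(-x+t_{q,1-\alpha}\hat\sigma)_+\}.
\]
Here $x\sim N(0,1+\tau^2/w^2)$ is independent of $\hat\sigma$, so this interval attains the second bound in the limit.

\emph{Item 2.} We have $w\geq\bar\lambda^{-1/2}$ and $\|\bl G^\top\bl X_j\|^2=\|\bl X_j\|^2-w^{-2}$. By (\ref{eqn:m}), $\|\bl m\|$ is bounded away from zero and infinity. Also
\[
\tau^2\bar\lambda\geq v_0-1\geq\Var(\beta_j\mid\bl y)/w^2\geq(\tau^{-2}+\bar\lambda)^{-1}/w^2.
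\]
Put $d_*=\bl m^\top\bl d/\|\bl m\|$. Its working variance lies in $[1,1+\tau^2\bar\lambda]$. Passing to a subsequence, we may assume that the working distribution of $(x,d_*)$ converges in total variation. The limit is bivariate normal, and under it the regression of $x$ on $d_*$ has nonzero slope and residual variance greater than one.

Consider the known-variance experiment $(x,d_*)\sim N_2((\theta,\xi),\bl I)$ with this limiting working distribution. Let $B_\infty^=$ be its constant-coverage optimum. The proof of item 2 of Theorem \ref{thm:never} gives a valid procedure $\varphi_\infty$ for this experiment with prior expected width $B_\infty^=-\Delta$, where $\Delta>0$.

In the original experiment, $B^=/w$ is at least its known-variance counterpart. That counterpart is attained by the tests defined by (\ref{eqn:cv}), which involve only $(x,d_*)$ and whose acceptance probabilities converge for each $b$. Fatou's lemma gives $\liminf B^=/w\geq B_\infty^=$.

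For an upper bound on $B^\geq$, fix $N>0$ and $\epsilon\in(0,1)$. Choose $\zeta\in(0,1/2)$ such that $N_2(\bl 0,\sigma^2\bl I)$ and $N_2(\bl 0,\bl I)$ are within $\epsilon\alpha$ in total variation whenever $|\sigma-1|\leq2\zeta$. Define a procedure as follows.
\begin{itemize}
\item If $|b|>N$, include $b$ when $|x-b|\leq t_q\hat\sigma$.
\item If $|b|\leq N$ and $|\hat\sigma-1|>\zeta$, include $b$.
\item If $|b|\leq N$ and $|\hat\sigma-1|\leq\zeta$, include $b$ with probability $\epsilon+(1-\epsilon)\varphi_\infty(b;x,d_*)$.
\end{itemize}
For $|\theta|>N$ its coverage is $1-\alpha$. For $|\theta|\leq N$ and $|\sigma-1|\leq2\zeta$, its noncoverage is at most $(1-\epsilon)(\alpha+\epsilon\alpha)\leq\alpha$. For $|\theta|\leq N$ and $|\sigma-1|>2\zeta$, its noncoverage is at most $\Pr(|\hat\sigma-1|\leq\zeta\mid\sigma)$, which tends to zero uniformly in such $\sigma$ as $q\to\infty$. The procedure is therefore valid for all large $q$, and
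\[
\limsup B^\geq/w\leq B_\infty^=-\Delta+2N\epsilon+2\limsup\E(|x|+t_q\hat\sigma-N)_+.
\]
The second moments of $|x|+t_q\hat\sigma$ are bounded. Letting $\epsilon\to0$ and then $N\to\infty$ gives $\limsup B^\geq/w\leq B_\infty^=-\Delta$. Every subsequence thus has a further subsequence along which $\liminf B^=/B^\geq>1$, which proves the result. \qed

\end{document}
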